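# CONVEX EXACT AUGMENTED LAGRANGIANS IN CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the constraints of a smooth convex program can be removed without giving up exactness, differentiability or convexity. The data are assumed to have locally Lipschitz third derivatives. For $n$ variables and $m$ inequalities we construct a function of $2n+m$ variables, given by a closed formula in the data, their gradients and one penalty coefficient. If the solution set is nonempty and bounded and a Lagrange multiplier exists, then for all large coefficients this function is twice continuously differentiable and convex on the whole space. Its minimum points give exactly the solutions, together with a multiplier. Strict convexity, linear independence, strict complementarity and second order conditions are not required. Two simpler functions, convex and exact on a ball containing a solution, are obtained with explicit thresholds. One treats linear constraints of full rank. The other treats convex cone constraints, given a bound on a multiplier, and requires a concave maximization at each evaluation. Examples show the role of the hypotheses.

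## 1. Introduction.

A long-standing aim of nonlinear programming is to replace the problem

$$\text{minimize } f(x)\quad\text{subject to } g(x)\le 0$$

by one unconstrained minimization of a function computed directly from the data. When the problem is convex, one would like this function to be exact, differentiable and convex.

The classical constructions have two of these three properties. The penalty $f+c\sum_i (g_i)_+$ is convex and exact but has kinks. The quadratic penalty, like the smoothing technique of [16], is convex and differentiable but displaces the solution. The Moreau envelope [15] and the augmented dual function [20] have all three properties, but each of their values is itself the solution of a nonlinear minimization problem in $x$.

Functions that are exact and differentiable were obtained by Fletcher [7], who made the multiplier a function of $x$, and by Di Pillo and Grippo [2], who kept it as an independent variable. For equality constraints the function of [2] is

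$$f(x)+[\lambda,g(x)]+c\|g(x)\|^2+\|M(x)\nabla_xL(x,\lambda)\|^2,\tag{1}$$

where $L$ is the Lagrangian and $M(x)$ is a weighting matrix. Under linear independence or nondegeneracy assumptions, this construction has been carried over to inequalities [4], semidefinite constraints [8] and Hilbert spaces [5].

These functions, however, generally turn a convex problem into a nonconvex one. Convexity is known for (1) in the linear quadratic case [2, Theorem 8], and for related functions in bound constrained quadratic programming [13]. The forward–backward envelope is convex when the smooth term is a convex quadratic, but not in general [18], [23]. Srivastava and Cortés [22] give sufficient conditions on an equality constrained convex problem for a function of Fletcher's type to be convex. To our knowledge, no construction from finitely many values and derivatives of the data was known to preserve convexity for general smooth convex programs.

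The difficulty comes from the last term of (1). Its Hessian contains third derivatives of the data multiplied by $\nabla_xL$. This product has no sign, and wherever the problem is flat there appears to be nothing to absorb it. We use two observations. The third derivative of a convex function is bounded by the square root of its curvature. A suitably curved weight on $\|\nabla_xL\|^2$ contributes curvature proportional to $\|\nabla_xL\|^2$ without moving any Kuhn–Tucker pair. The unwanted term is then bounded by the geometric mean of two nonnegative terms.

This leads to three results, all for convex problems whose data have locally Lipschitz third derivatives.

* For linear constraints of full rank, an explicit choice of $M(x)$ makes (1) itself convex and exact for $x$ in a ball containing a solution (Theorem 1).
* For cone constraints admitting a Kuhn–Tucker pair within given bounds, a function of Fletcher's type is convex and exact on a ball, and has a Lipschitz gradient there. The constants depend only on those bounds and on bounds for the derivatives of the data (Theorem 2).
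* For inequality constraints, one closed formula with no inner problem is convex and exact on the whole space for all large $c$, provided the solution set is bounded and a Kuhn–Tucker pair exists (Theorem 3, the main result).

Several ingredients are borrowed. The square root estimate is Glaeser's inequality [9], and Nesterov [17] used a related bound to convexify Taylor models. Barrier weights occur in [3], [4], where they serve to make level sets compact. Multiplication by a convex weight is used in [12] to convexify positive polynomials. Multiplier estimates regularized by a residual occur in [14]. In § 6 we also use the lexicographic perturbation of Charnes [1], and identify constraints by a threshold, in the spirit of [6].

## 2. Problem formulation.

Our main object is the following.

*Problem P.*

$$\text{minimize } f(x),\quad x\in R^n,\quad\text{subject to } g_i(x)\le 0,\quad i=1,\dots,m.$$

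Here $m\ge1$, and $f,g_1,\dots,g_m$ are convex and of class $C^{3,1}$ on $R^n$, meaning that their third derivatives are locally Lipschitz. An affine equation may be entered as two inequalities.

As in [2], $[\cdot,\cdot]$ is the scalar product and $L(x,\lambda)=f(x)+[\lambda,g(x)]$. The optimal value is $f^*$ and the solution set is $X^*$. For $\bar x\in X^*$ the multipliers form the polyhedron

$$\Lambda^*=\{\lambda\ge0:\ \nabla_xL(\bar x,\lambda)=0,\ [\lambda,g(\bar x)]=0\}.$$

By convexity, $\Lambda^*$ does not depend on $\bar x$, and $L(x,\lambda)\ge f^*$ for all $x\in R^n$ and $\lambda\in\Lambda^*$.

On a function of several variables, primes denote derivatives along a line. The direction of the line is $h$ in the variable $x$ and $k$ in the variable $\lambda$. The vector $\nabla^3f(x)(h,h)$ is the second derivative of $\nabla f$ along $h$.

## 3. Preliminary results.

The two observations of § 1 take the following form.

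LEMMA 1. *Let $f$ be convex and of class $C^{3,1}$. Let $B>0$ bound both $\|\nabla^2f(x)\|$ and the Lipschitz constant of $\nabla^3f$ on the closed unit ball about $x$. Then, with $H=[h,\nabla^2f(x)h]$,*

$$\|\nabla^2f(x)h\|^2\le BH,\qquad \|\nabla^3f(x)(h,h)\|^2\le4BH\|h\|^2 .$$

*Proof.* The first inequality holds because the eigenvalues of $\nabla^2f(x)$ lie in $[0,B]$. For the second, let $h,u$ be unit vectors and put $\varphi(t)=[h,\nabla^2f(x+tu)h]$. On $[-1,1]$ we have $\varphi\ge0$, and $\varphi'$ is $B$-Lipschitz. Hence

$$t|\varphi'(0)|\le H+Bt^2/2,\qquad 0<t\le1.$$

Take $t=\sqrt{H/B}$, or let $t\to0$ if $H=0$. This gives $|\varphi'(0)|\le2\sqrt{BH}$ for every $u$. □

LEMMA 2. *Let the vector $r$ and the scalar $a>0$ be twice differentiable functions of a real variable. Suppose that at some point $\omega=-a''/2\ge0$ and that, for a vector $v$ and numbers $H,\beta,\gamma\ge0$,*

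$$(a')^2\le\beta\omega,\qquad\|r'-v\|^2\le\gamma H,\qquad2\|r''\|^2\le\omega H .$$

*Then at that point*

$$H+\left(\frac{\|r\|^2}{a}\right)''\ \ge\ \frac{\|v\|^2}{a/2+\beta+2\gamma}.\tag{2}$$

*Proof.* With $u=r/a$, differentiation gives

$$\left(\frac{\|r\|^2}{a}\right)''=\frac2a\|r'-a'u\|^2+2[u,r'']+2\omega\|u\|^2 .$$

The third hypothesis implies $2|[u,r'']|\le\omega\|u\|^2+H/2$. So the left side of (2) is at least $t_1+t_2+t_3$, where

$$t_1=\frac2a\|r'-a'u\|^2,\qquad t_2=\omega\|u\|^2,\qquad t_3=\frac H2 .$$

From $v=(r'-a'u)+a'u-(r'-v)$ we obtain

$$\|v\|\le\sqrt{at_1/2}+\sqrt{\beta t_2}+\sqrt{2\gamma t_3}.$$

The Cauchy–Schwarz inequality gives (2). □

## 4. Choice of $M(x)$ for linear constraints.

The mechanism is seen most easily in the problem

$$\text{minimize } f(x)\quad\text{subject to } Ax\in C.\tag{3}$$

Here $f$ is convex and of class $C^{3,1}$, the set $C\subseteq R^m$ is closed and convex, and $\|A^Tk\|\ge\sigma\|k\|$ for all $k$, with $\sigma>0$.

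Fix $R>0$. Let $B>0$ bound $\|\nabla^2f\|$ and the Lipschitz constant of $\nabla^3f$ on $\{\|x\|\le R+1\}$. Define

$$S_0(x,\lambda;c)=f(x)+c\operatorname{dist}^2\!\Big(Ax+\frac\lambda{2c},C\Big)-\frac{\|\lambda\|^2}{4c}+\frac{\|\nabla f(x)+A^T\lambda\|^2}{8B(R^2-\|x\|^2)} .$$

When $C$ is a point, this is (1) with $M(x)=(8B(R^2-\|x\|^2))^{-1/2}I$.

THEOREM 1. *Assume that (3) has a solution of norm less than $R$, and let $c>B(18R^2+1)/\sigma^2$. Then $S_0$ is continuously differentiable and convex on $\{\|x\|<R\}\times R^m$. Its minimum points there are exactly the Kuhn–Tucker pairs of (3) with $\|x\|<R$, and its minimum is the optimal value $f^*$ of (3).*

*Proof.* Put

$$r=\nabla f+A^T\lambda,\qquad a=8B(R^2-\|x\|^2),\qquad H=[h,\nabla^2f\,h],\qquad v=A^Tk .$$

Then $\omega=8B\|h\|^2$. By Lemma 1, the hypotheses of Lemma 2 hold with $\beta=32BR^2$ and $\gamma=B$. Therefore

$$\Big(f+\frac{\|r\|^2}a-\frac{\|\lambda\|^2}{4c}\Big)''\ge\Big(\frac{\sigma^2}{2B(18R^2+1)}-\frac1{2c}\Big)\|k\|^2 ,$$

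and the coefficient on the right is positive. The squared distance is convex and continuously differentiable. Thus $S_0$ is convex, and all its minimum points have the same $\lambda$.

Since $A$ is onto, every solution $\bar x$ has a multiplier $\bar\lambda$ normal to $C$ at $A\bar x$ with $\nabla f(\bar x)+A^T\bar\lambda=0$ [21, § 23]. The projection of $A\bar x+\bar\lambda/(2c)$ on $C$ is then $A\bar x$. If $\|\bar x\|<R$, it follows that $\nabla S_0=0$ and $S_0=f^*$ at $(\bar x,\bar\lambda)$.

Conversely, let $(x,\bar\lambda)$ be a minimum point, and let $u$ be the projection of $Ax+\bar\lambda/(2c)$ on $C$. Then

$$f^*\ge f(x)+[\bar\lambda,Ax-u]+c\|Ax-u\|^2\ge f^*+c\|Ax-u\|^2 .$$

Hence $Ax=u\in C$ and $f(x)=f^*$. □

## 5. A convex exact penalty function for cone constraints.

If the multiplier is eliminated by maximization, the rank assumption can be dropped and the constraints may be nonlinear. Let $K\subseteq R^m$ be a closed convex cone with dual cone $K^*$, and consider

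$$\text{minimize } f(x)\quad\text{subject to } g(x)\in-K.\tag{4}$$

We assume that $f,g$ are of class $C^{3,1}$ and that $L(\cdot,\lambda)$ is convex for every $\lambda\in K^*$. This includes Problem P and convex semidefinite programs.

Suppose that (4) has a Kuhn–Tucker pair $(\bar x,\bar\lambda)$. After rescaling $x$ and $g$, we may assume

$$\|\bar x\|<1,\qquad\|\bar\lambda\|<1.\tag{5}$$

Let $\Lambda=\{\lambda\in K^*:\|\lambda\|\le1\}$. The usual nondifferentiable penalty is

$$p(x)=\max_{\lambda\in\Lambda}L(x,\lambda)=f(x)+\operatorname{dist}(g(x),-K).$$

From $L(x,\bar\lambda)\ge f^*$ we get $p(x)-f^*\ge(1-\|\bar\lambda\|)\operatorname{dist}(g(x),-K)$. So $p$ has minimum $f^*$, attained exactly at the solutions of (4).

Let $B>0$ bound the first and second derivatives of $L(\cdot,\lambda)$, and the Lipschitz constant of its third derivative, for $\|x\|\le2$ and all $\lambda\in R^m$ with $\|\lambda\|\le1$. Define

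$$\Phi(x,\lambda)=L(x,\lambda)-\frac{10+\|\lambda\|^2-\|x\|^2}{c}\,\|\nabla_xL(x,\lambda)\|^2,\qquad F(x)=\max_{\lambda\in\Lambda}\Phi(x,\lambda).$$

The value $F(x)$ uses the data and their first derivatives at the single point $x$.

THEOREM 2. *Assume (5) and let $c\ge360B$. Then on the ball $\|x\|<1$:*

(i) *$\Phi$ is concave in $\lambda\in\Lambda$, and $F$ is convex with a $2c$-Lipschitz gradient;*

(ii) *if $\lambda$ attains the maximum defining $F(x)$, and*

$$r=\nabla_xL(x,\lambda),\qquad w=10+\|\lambda\|^2-\|x\|^2,\qquad x^+=x-(2w/c)r,$$

*then*

$$p(x^+)+6\|r\|^2/c\le F(x)\le p(x);$$

(iii) *the minimum of $F$ is $f^*$, and it is attained exactly at the solutions of (4) lying in the ball.*

*Proof.* We use the notation $r,w$ at every $(x,\lambda)$ with $\|x\|<1$ and $\lambda\in\Lambda$. Then $9\le w\le11$ and $\|r\|\le B$.

Along a direction $(h,0)$, with $H=[h,\nabla_x^2L\,h]$,

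$$\Phi''=H+\frac1c\Big(2\|h\|^2\|r\|^2+8[x,h][r,r']-2w\|r'\|^2-2w[r,r'']\Big).$$

Put $t_1=\|h\|\|r\|$ and $t_2=\sqrt{BH}$. By Lemma 1, the expression in parentheses is at least

$$2t_1^2-52t_1t_2-22t_2^2\ge-360t_2^2 ,$$

and at most $2t_1^2+52t_1t_2\le54B^2\|h\|^2$. Hence

$$0\le[h,\nabla_x^2\Phi\,h]\le2B\|h\|^2 .\tag{6}$$

In particular $F$ is a maximum of convex functions, and is convex.

Along a direction $(0,k)$, put $v=(\partial g/\partial x)^Tk$ and $Q=\|k\|^2\|r\|^2+\|v\|^2$. Then

$$-c\,\Phi''=2\|k\|^2\|r\|^2+8[\lambda,k][r,v]+2w\|v\|^2\ge Q.\tag{7}$$

It remains to bound the mixed derivative. We have

$$\nabla_x\Phi=r+\frac2c\big(\|r\|^2x-w\nabla_x^2L\,r\big).$$

Since $2[k,g]=L(\cdot,k)-L(\cdot,-k)$, the Hessian of $[k,g]$ has norm at most $B\|k\|$. The derivative of $\nabla_x\Phi$ along $(0,k)$ therefore has norm at most

$$\|v\|+\frac{26B}c\big(\|v\|+\|k\|\|r\|\big)\le1.2\sqrt Q .$$

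Combining this with (6) and (7), along any direction $(h,k)$ we get

$$\Phi''\le2B\|h\|^2+2.4\sqrt Q\,\|h\|-Q/c\le2c\|h\|^2 .$$

Thus $\Phi-c\|x\|^2$ is jointly concave. Its partial maximum $F-c\|x\|^2$ is then concave. A convex function with this property has a $2c$-Lipschitz gradient, because its mollifications have Hessians between $0$ and $2cI$. This proves (i).

In (ii), the inequality $F\le p$ is clear. Let $t=2w/c$ and $\mu\in\Lambda$. The optimality of $\lambda$ gives

$$\Big[\mu-\lambda,\ g(x)-t\frac{\partial g}{\partial x}r\Big]\le\frac2c\|r\|^2[\mu-\lambda,\lambda]\le\frac2c\|r\|^2 .$$

Since $\|x^+\|\le2$, Taylor's formula yields

$$\begin{aligned}L(x^+,\mu)&\le L(x,\lambda)+\Big[\mu-\lambda,\ g(x)-t\frac{\partial g}{\partial x}r\Big]-t\|r\|^2+\frac B2t^2\|r\|^2\\&\le L(x,\lambda)+\frac{3-2w}c\|r\|^2\ \le\ F(x)-\frac6c\|r\|^2 .\end{aligned}$$

Maximizing over $\mu$ proves (ii).

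By (ii), $f^*\le F\le p$, so every solution in the ball minimizes $F$. If $F(x)=f^*$, then (ii) gives $r=0$, hence $x^+=x$ and $p(x)=f^*$. □

The dependence of the weight on $x$ is needed even without constraints. For $f(x)=x+x^4$, the function $f-(f')^2/c$ has second derivative $-48x/c+O(x^2)$, and is not convex for any $c$.

## 6. A closed formula for Problem P.

We now remove both the inner maximization and the restriction to a ball.

Fix once and for all a convex $C^\infty$ function $\psi$ on the real line with

$$\psi(t)=0\ \ (t\le0),\qquad\psi(t)>0\ \ (t>0),\qquad\psi'(t)=1\ \ (t\ge1).$$

Then $0\le\psi'\le1$ and $(t-1)_+\le\psi(t)\le t\psi'(t)$. The function $\theta(t)=\psi'(t-1)$ is a step, equal to $0$ for $t\le1$ and to $1$ for $t\ge2$. Given $c>1$, set

$$\eta=c^{-2(m+2)},\qquad\delta=\eta^{3/2},\qquad\varepsilon_i=\eta c^{-i}\quad(i=1,\dots,m).$$

We introduce an auxiliary variable $y\in R^n$, an ordinary inexact penalty function $T$, and its multiplier estimate $\pi$:

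$$T(y)=f(y)+\delta\|y\|^2+c\delta\sum_i\psi\Big(\frac{g_i(y)-\varepsilon_i}\delta\Big),\qquad\pi_i(y)=c\,\psi'\Big(\frac{g_i(y)-\varepsilon_i}\delta\Big).$$

The switches $s_i=\theta(c\pi_i(y))$ select the constraints that enter a function of type (1):

$$\begin{aligned}E={}&f(x)+\sum_is_i\big(\lambda_ig_i(x)+c^3g_i(x)^2\big)+\frac{c+\|x\|^2+\|\lambda\|^2}{c^3}\Big\|\nabla f(x)+\sum_is_i\lambda_i\nabla g_i(x)\Big\|^2\\&+\sum_i\big((1-s_i)\lambda_i^2+\psi(g_i(x))\big).\end{aligned}$$

The function $E$ will be convex near the solutions. To locate that region we use

$$W(y)=\delta^{-2}\|\nabla T(y)\|^2,\qquad\chi(y)=1-\theta(W(y)/2),\qquad\rho(v)=\sqrt{1+c\|v\|^2},$$

$$U=\frac{T(x)-T(y)}\eta+\rho\big(\lambda-\chi(y)\pi(y)\big)+3\theta(W(y))-2 .$$

The augmented Lagrangian is

$$S(x,\lambda,y;c)=\chi(y)\,(1-\theta(U))\,E+\delta^{-6}\psi(U)+\delta^{-12}T(y).\tag{8}$$

It uses only the values and gradients of the data at $x$ and $y$. It is of class $C^2$, and of class $C^\infty$ if the data are. Since $\nabla^2T\ge2\delta I$, the function $T$ has a unique minimum point $y_c$.

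In the rest of this section, $X^*$ is nonempty and bounded and $\Lambda^*\ne\emptyset$. The coefficient $c$ is taken sufficiently large. Constants in $O(\cdot)$ may depend on the problem, but not on $c$ or on the point considered.

Let $\bar\lambda$ be the lexicographically least element of $\Lambda^*$. It exists because $\Lambda^*$ is a nonempty polyhedron in the nonnegative orthant. Put $I=\{i:\bar\lambda_i>0\}$.

At every solution the gradients $\nabla g_i$, $i\in I$, are linearly independent. Indeed, a nonzero relation $u$ supported in $I$ would give $\bar\lambda\pm tu\in\Lambda^*$ for small $t>0$, and one of these two points would precede $\bar\lambda$.

PROPOSITION 1. *We have $T=f^*+O(\delta)$ on $X^*$, and*

$$T(x)\ge f^*-[\bar\lambda,\varepsilon]-O(\delta)\qquad\text{for all }x.\tag{9}$$

*On the set $D=\{x:T(x)\le f^*+4\eta\}$, we have $g_i(x)=O(\eta)$ for $i\in I$, and $\operatorname{dist}(x,X^*)\to0$ uniformly as $c\to\infty$.*

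*Proof.* The first statement is immediate. Let $c_0=1+\max_i\bar\lambda_i$ and $c\ge c_0$. The $i$th penalty term of $T$ is at least $c_0(g_i-\varepsilon_i-\delta)_+$, hence at least $\bar\lambda_i(g_i-\varepsilon_i-\delta)$. Together with $L(\cdot,\bar\lambda)\ge f^*$, this gives (9).

The same bound gives $T\ge p_0-O(\eta)$, where $p_0=f+c_0\sum_i(g_i)_+$. Moreover,

$$p_0-f^*\ge p_0-L(\cdot,\bar\lambda)\ge\sum_i(g_i)_++\sum_i\bar\lambda_i(-g_i)_+ .$$

On $D$ the left side is $O(\eta)$, which proves the estimate for $g_i$. The same inequality shows that the set of minimum points of $p_0$ is $X^*$. As $p_0$ is convex and $X^*$ is bounded, the level sets of $p_0$ are compact, and they shrink to $X^*$. □

PROPOSITION 2. *Let $Y=\{y:W(y)\le4\}$. For $y\in Y$,*

$$T(y)\le T(y_c)+\delta\le f^*+\eta,\qquad\pi(y)=\bar\lambda+O(c^{-2}).$$

*In particular, on $Y$ we have $s_i=1$ for $i\in I$ and $s_i=0$ for $i\notin I$.*

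*Proof.* On $Y$ we have $\|\nabla T\|\le2\delta$. Strong convexity and Proposition 1 give the first assertion. So $Y\subseteq D$, and $Y$ is bounded independently of $c$.

Write $\pi=\pi(y)$. Then $\nabla_xL(y,\pi)=\nabla T(y)-2\delta y=O(\delta)$. From $\psi(t)\le t\psi'(t)$ and (9),

$$L(y,\pi)\ge T(y)-\delta\|y\|^2+[\pi,\varepsilon]\ge f^*+[\pi-\bar\lambda,\varepsilon]-O(\delta).$$

Fix $\bar x\in X^*$ and let $v=\nabla_xL(\bar x,\pi)$. Since $0\le\pi_i\le c$, there is a constant $b>0$ such that $\|v\|\le bc$ and $\|\nabla_x^2L(\cdot,\pi)\|\le bc$ on the unit ball about $\bar x$. By convexity and Taylor's formula,

$$L(y,\pi)-O(\delta)\le L\Big(\bar x-\frac v{bc},\pi\Big)\le f^*+[\pi,g(\bar x)]-\frac{\|v\|^2}{2bc}.$$

As $[\pi,g(\bar x)]\le0$, the last two displays give

$$|[\pi,g(\bar x)]|+\frac{\|v\|^2}{2bc}\le[\bar\lambda-\pi,\varepsilon]+O(\delta).\tag{10}$$

Because $\pi\ge0$, the right side is at most $O(\eta/c)$. Thus $\pi$ satisfies the equations defining $\Lambda^*$ with residual $O(\sqrt\eta)$.

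Hoffman's theorem [11] bounds the distance to a nonempty polyhedron by a constant times the residual of its defining system. So there is $\hat\lambda\in\Lambda^*$ with $\pi-\hat\lambda=O(\sqrt\eta)$. Using (10) again, and $\delta=\eta^{3/2}$,

$$[\hat\lambda-\bar\lambda,\varepsilon]\le O(\delta).\tag{11}$$

The cone generated by $\Lambda^*-\bar\lambda$ consists of the nonnegative combinations of finitely many unit vectors. By the choice of $\bar\lambda$, the first nonzero coordinate of each such vector $u$ is positive. Hence $[u,\varepsilon]\ge\kappa\eta c^{-m}$ for a constant $\kappa>0$ and all large $c$. The triangle inequality now gives

$$[\hat\lambda-\bar\lambda,\varepsilon]\ge\kappa\eta c^{-m}\|\hat\lambda-\bar\lambda\|.$$

By (11), $\hat\lambda-\bar\lambda=O(c^m\delta/\eta)=O(c^{-2})$, and the estimate for $\pi$ follows. Finally, $c\pi_i\to\infty$ for $i\in I$ and $c\pi_i\to0$ for $i\notin I$, uniformly on $Y$. □

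Let $E_I(x,\lambda)$ denote $E$ with $s_i=1$ for $i\in I$ and $s_i=0$ otherwise. Since $\chi=0$ outside $Y$, Proposition 2 shows that $\chi E=\chi E_I$ everywhere. We may therefore replace $E$ by $E_I$ in (8).

PROPOSITION 3. *If $x\in D$ and $\|\lambda-\bar\lambda\|\le6/\sqrt c$, then $E_I''\ge c^{-3}\|k\|^2$ in every direction $(h,k)$.*

*Proof.* Put

$$H=[h,\nabla^2f\,h]+\tfrac12\sum_{i\in I}\bar\lambda_i[h,\nabla^2g_i\,h],\qquad\xi^2=\|h\|^2+\|k\|^2 .$$

By Proposition 1, $\lambda_i+2c^3g_i(x)\ge\bar\lambda_i/2$ for $i\in I$. Hence

$$\begin{aligned}\Big(f+\sum_{i\in I}(\lambda_ig_i+c^3g_i^2)\Big)''&\ge H+\sum_{i\in I}\big(2k_i[\nabla g_i,h]+2c^3[\nabla g_i,h]^2\big)\\&\ge H-\frac1{2c^3}\sum_{i\in I}k_i^2 .\end{aligned}$$

Let $r=\nabla f+\sum_{i\in I}\lambda_i\nabla g_i$ and $v=\sum_{i\in I}k_i\nabla g_i$. Then

$$r'-v=\nabla^2f\,h+\sum_{i\in I}\lambda_i\nabla^2g_i\,h,$$

$$r''=\nabla^3f(h,h)+\sum_{i\in I}\big(\lambda_i\nabla^3g_i(h,h)+2k_i\nabla^2g_i\,h\big).$$

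The curvature along $h$ of each of the functions $f$ and $g_i$, $i\in I$, is $O(H)$. Applying Lemma 1 to each of them, we obtain

$$\|r'-v\|^2=O(H),\qquad\|r''\|^2=O(H\xi^2).$$

The pair $(x,\lambda)$ stays in a bounded set. So the function $a=c^3/(c+\|x\|^2+\|\lambda\|^2)$ satisfies

$$a\le c^2,\qquad a'=O(c\xi),\qquad-a''/2=(c+O(1))\xi^2 .$$

Lemma 2 therefore applies with $\beta=O(c)$ and $\gamma=O(1)$, and gives

$$H+(\|r\|^2/a)''\ge\|v\|^2/c^2 .$$

By linear independence on the compact set $X^*$ and Proposition 1, $\|v\|^2\ge\sigma^2\sum_{i\in I}k_i^2$ for a constant $\sigma>0$. The functions $\psi(g_i)$ are convex. Adding these estimates,

$$E_I''\ge\Big(\frac{\sigma^2}{c^2}-\frac1{2c^3}\Big)\sum_{i\in I}k_i^2+2\sum_{i\notin I}k_i^2\ge c^{-3}\|k\|^2 .\qquad\square$$

We can now prove the main result.

THEOREM 3. *In Problem* P, *assume that $X^*$ is nonempty and bounded and that a Lagrange multiplier exists. Then there is $c^*$ such that, for every $c\ge c^*$, the function (8) is convex on $R^n\times R^m\times R^n$ and has compact level sets. Its set of minimum points, which is also its set of stationary points, is*

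$$X^*\times\{\bar\lambda\}\times\{y_c\},$$

*where $\bar\lambda$ is the lexicographically least multiplier.*

*Proof.* Derivatives are taken along a direction $(h,k,d)$. Write $\ell=\chi\pi$ and

$$S=G+\delta^{-6}V,\qquad G=\chi(1-\theta(U))E_I,\qquad V=\psi(U)+\delta^{-6}T(y).$$

*Step 1: the support of $G$.* The function $G$ vanishes outside the closed set

$$Z=\{(x,\lambda,y):y\in Y,\ U\le2\}.$$

On $Z$, Proposition 2 and the definition of $U$ give

$$-\delta\le T(x)-T(y)\le3\eta,\qquad\rho(\lambda-\ell)\le5 .\tag{12}$$

Hence $x,y\in D$ and $\|\lambda-\ell\|\le5/\sqrt c$. So $Z$ is bounded independently of $c$.

*Step 2: bounds on derivatives.* Put $N=c\delta^{-2}$. On $Y$ we have

$$\nabla T=O(\delta),\qquad\nabla^2T=O(c\delta^{-1}),\qquad\nabla^3T=O(c\delta^{-2}).$$

Also $\pi=O(1)$ on $Y$, and its derivatives of order $j=1,2$ are $O(c\delta^{-j})$. It follows that the derivatives of order $j=1,2$ of $W$, $\theta(W)$, $\chi$ and $\ell$ are $O(N^j)$ on $Y$. The last three functions are constant outside $Y$, so for them these bounds hold everywhere.

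Direct calculation gives $\|\nabla\rho\|\le\sqrt c$, and shows that the eigenvalues of $\nabla^2\rho$ lie between $c\rho^{-3}$ and $c$. On $D$ we have $\nabla T=O(c)$ and $\nabla^2T=O(c\delta^{-1})$. Thus on $Z$ the derivatives of $U$ of order $j=1,2$ are $O((cN)^j)$.

On $Z$, the function $E_I$ and its first two derivatives are $O(c^3)$. Since $\delta\le c^{-9}$, we conclude that

$$\|\nabla^2G\|=O(c^5N^2)=O(c^7\delta^{-4})=o(\delta^{-5}).\tag{13}$$

*Step 3: convexity of $V$.* We have $(\psi(U))''\ge\psi'(U)U''$, where

$$U''=\frac{[h,\nabla^2T(x)h]-[d,\nabla^2T(y)d]}\eta+[k-\ell',\nabla^2\rho\,(k-\ell')]-[\nabla\rho,\ell'']+3(\theta(W))''.$$

The last two terms are $O(cN^2)\|d\|^2=o(\delta^{-5})\|d\|^2$ on the whole space. In $V''$, the quantity $[d,\nabla^2T(y)d]\ge2\delta\|d\|^2$ has coefficient at least $\delta^{-6}-\eta^{-1}$. Therefore, everywhere,

$$V''\ge\psi'(U)\Big(\frac{2\delta}\eta\|h\|^2+\frac c{\rho^3}\|k-\ell'\|^2\Big)+\delta^{-5}\|d\|^2\ge0 .\tag{14}$$

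*Step 4: convexity of $S$.* There are three cases.

(a) At a point outside $Z$, we have $S=\delta^{-6}V$ in a neighborhood, and (14) applies.

(b) At a point of $Z$ with $U\ge1$, we have $\psi'(U)=1$ and, by (12), $c/\rho^3\ge2$. Moreover,

$$2\|k-\ell'\|^2\ge\|k\|^2-O(N^2)\|d\|^2 .$$

So (14) gives $\delta^{-6}V''\ge\delta^{-5}(\|h\|^2+\|k\|^2+\|d\|^2)$. By (13), $S''\ge0$.

(c) At a point of $Z$ with $U<1$, (12) gives $3\theta(W)<2+\delta/\eta<3$, so $W<2$. In a neighborhood we then have $\chi=1$, $\ell=\pi$ and $G=E_I$. By Step 1 and Proposition 2, $x\in D$ and $\|\lambda-\bar\lambda\|\le6/\sqrt c$. Proposition 3 and (14) give

$$S''\ge c^{-3}\|k\|^2+\|d\|^2 .\tag{15}$$

Thus $S$ is convex.

*Step 5: the minimum points.* Let $\Sigma$ be the set of minimum points of $S$, and put $\Sigma_0=X^*\times\{\bar\lambda\}\times\{y_c\}$. On the open set $\Omega=\{U<0,\ W<1\}$ we have

$$S=E_I(x,\lambda)+\delta^{-12}T(y).$$

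On $\Sigma_0$ we have $W=0$, and Propositions 1 and 2 give $U=-1+O(1/c)$. So $\Sigma_0\subset\Omega$. The Kuhn–Tucker conditions show that $\nabla E_I=0$ and $E_I=f^*$ on $X^*\times\{\bar\lambda\}$. By convexity, $\Sigma_0\subseteq\Sigma$.

The function $S$ is constant on any segment from a point of $\Sigma_0$ to a point of $\Sigma$. Applying (15) at the first endpoint, we find that $\lambda=\bar\lambda$ and $y=y_c$ throughout $\Sigma$. At a point of $\Sigma\cap\Omega$ we therefore have

$$0=E_I(x,\bar\lambda)-f^*\ge\big(L(x,\bar\lambda)-f^*\big)+c^3\sum_{i\in I}g_i(x)^2+\sum_i\psi(g_i(x)).$$

All terms on the right are nonnegative, so all vanish. Hence $x$ is feasible and $f(x)=f^*$.

Thus $\Sigma_0=\Sigma\cap\Omega$ is nonempty, closed and relatively open in the convex set $\Sigma$. It follows that $\Sigma=\Sigma_0$. Finally, a finite convex function with a nonempty bounded set of minimum points has compact level sets. □

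## 7. Examples.

The following examples show which features of the constructions are forced.

*Example 1 (the weight and the smoothness in Theorem 1).* Minimize

$$f(x)=\varphi(x_1)+\varphi(x_2)\quad\text{subject to}\quad[b,x]=0,\qquad b=(1,1)^T,$$

where $\varphi$ is convex and smooth away from $0$. We consider two cases.

(a) If $\varphi(t)=t^4$, no constant matrix $M$ and no $c$ make (1) convex near the Kuhn–Tucker pair $(0,0)$.

(b) If $\varphi(t)=t^4\log(1/|t|)$ near $0$, the same is true for every twice continuously differentiable $M(x)$.

In case (b), $\varphi'''$ is locally Hölder continuous with every exponent less than $1$. So within the class (1), the Lipschitz condition on third derivatives cannot be relaxed to a Hölder condition.

To prove both claims, suppose that (1) is convex near the origin, and put $N=M^TM$. At the origin, the second derivative of (1) in $\lambda$ is $2[b,N(0)b]$, and its mixed derivative is $b\ne0$. Hence $N(0)b\ne0$. By symmetry, we may assume that its first component $\nu$ is nonzero.

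At $x=(t,0)$ with $t>0$, the second derivative of (1) in the direction $h=(1,-1)$, $k=0$ is

$$2\lambda\varphi'''(t)\,(\nu+O(t))+O(\varphi''(t))+O(\lambda^2)$$

as $(t,\lambda)\to0$. The last term is absent when $M$ is constant. Give $\lambda$ the sign of $-\nu$. Take $|\lambda|=\sqrt t$ in case (a), and $|\lambda|=t\sqrt{\log(1/t)}$ in case (b). In both cases the first term is negative and dominates as $t\to0$, a contradiction.

*Example 2 (the multiplier in Theorem 3).* Consider the problems

$$\text{minimize }-x\quad\text{subject to } g(x)\le0,\qquad x\in R,\tag{16}$$

with $g$ convex and of class $C^\infty$. Consider a rule assigning to $g$ and $c$ a differentiable function of $x$ and of a fixed number of auxiliary variables. Call the rule *finitely determined* if, for every $g$, $c$ and point, there is a finite set $\Gamma\subset R$ with the following property: the gradient at that point is unchanged when $g$ is replaced by a function having the same derivatives of all orders $\ge0$ on $\Gamma$. Formula (8) is such a rule.

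PROPOSITION 4. *No finitely determined rule has the following property: for every problem (16) with a unique solution and all sufficiently large $c$, stationary points exist and the $x$-component of each of them is the solution.*

*Proof.* Suppose that such a rule exists. We construct convex $C^\infty$ functions $g_j$ with $g_j=0$ on $(-\infty,a_j]$ and $g_j''>0$ on $(a_j,\infty)$, where $0=a_1<a_2<\dots<1$. The solution for $g_j$ is $a_j$. Start with any such $g_1$.

Given $g_j$, choose $c_j\ge j$ and a stationary point $z_j$ with $x$-component $a_j$. Let $\Gamma_j$ be the corresponding finite set. Choose $b_j\in(a_j,1)$ so that $(a_j,b_j]$ contains no point of $\Gamma_1\cup\dots\cup\Gamma_j$. Let $\zeta$ be smooth, equal to $1$ to the left of $(a_j+b_j)/2$ and to $0$ to the right of $b_j$. Put

$$g_{j+1}(x)=g_j(x-\tau\zeta(x)).$$

For small $\tau>0$ this function has the required form, with $a_{j+1}=a_j+\tau$. It agrees with $g_j$ outside $(a_j,b_j)$, and $\|g_{j+1}-g_j\|_{C^j}\le2^{-j}$.

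The limit $g$ is convex and of class $C^\infty$. It vanishes on every $(-\infty,a_j]$, and $g(1)>0$. So (16) has a unique solution, which exceeds every $a_j$. But $g$ and $g_j$ have the same derivatives on $\Gamma_j$. Hence $z_j$ is stationary for $g$ and $c_j$, for every $j$. Since $c_j\to\infty$, this is a contradiction. □

*Example 3 (polynomial formulas).* Minimize $-x$ subject to $x^2-2\le0$. Theorem 3 applies, and the solution is $\sqrt2$. However, $\sqrt2$ is never a coordinate of a minimum point of a convex polynomial with rational coefficients and compact level sets.

Indeed, a polynomial that is constant on a segment is constant on the whole line, so the minimum point is unique. It is the only real zero of the gradient, and therefore has algebraic coordinates. The field they generate has exactly one real embedding, since every real embedding produces a real zero of the gradient. This field thus has odd degree, and does not contain $\sqrt2$.

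## 8. Concluding remarks.

Under its hypotheses, Theorem 3 makes the convergence theory of smooth convex minimization available for Problem P. For instance, Powell [19] proved that the BFGS method with Wolfe line searches drives a convex $C^2$ function with bounded level sets to its minimum. Applied to (8) with a fixed $c\ge c^*$, that method therefore approaches the solution set of Problem P from any starting point.

The constructions have different costs. The gradients of all three functions involve second derivatives of the data, as in [2]. Theorems 1 and 2 have explicit constants but hold on a ball, and Theorem 2 needs an inner maximization. Theorem 3 has neither restriction, but its threshold is not explicit and (8) contains high powers of $c$. We make no claim that (8) is numerically efficient.

Some compromise is unavoidable when multipliers are not unique. Suppose that a function $S(z,b)$ is differentiable in $b$ and that, for all small $b$, its minimum in $z$ equals the optimal value under the constraints $g(x)\le b$. If $\bar z$ minimizes $S(\cdot,0)$, then

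$$S(\bar z,b)\ge f^*-[\lambda,b]\qquad\text{for every }\lambda\in\Lambda^*,$$

with equality at $b=0$. So every multiplier equals $-\nabla_bS(\bar z,0)$. The function of Theorem 2 escapes this argument because it need not be differentiable in the data. The function (8) escapes it because we assert neither a locally uniform threshold nor equality of optimal values.

We do not know whether a closed formula like (8) exists for nonpolyhedral cones. It also remains open whether the auxiliary variable $y$ can be removed, leaving only the primal and dual variables of the method of multipliers [10].
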